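# How Much of the Perception-Robustness Tradeoff Can Be Perceived?

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic restoration algorithm whose input-output pairs are close to real pairs in Wasserstein distance must have a large Lipschitz constant. However, this distance stands in for observers, such as people, benchmarks and discriminators, that see finitely many images and retain finitely many bits about the algorithm. We ask how much instability such observers can force, and prove that it is very little. Under additive Gaussian noise, every Lipschitz stochastic estimator has a deterministic counterpart that a given observer cannot tell from it. The dependence of its Lipschitz constant on the observer is of order $\sqrt{\log P/\log m}$, where $m$ is the number of measurements and $P$ is a polynomial in the observer's batch size and memory. This rate is optimal. For high-dimensional Gaussian problems the tradeoff is a staircase, which we determine exactly for the mean-square sensitivity, and within a factor of two for the Lipschitz constant.

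## 1 Introduction

An image restoration algorithm maps a measurement $Y$ of an image $X$ to an estimate $\hat X$. Ohayon, Michaeli and Elad (2024) say that it has high *joint perceptual quality* if observers cannot tell the pairs $(\hat X,Y)$ from the pairs $(X,Y)$. Following Blau and Michaeli (2018), they quantify this by a statistical distance. For every non-invertible degradation, they prove that a deterministic estimator $\hat X=f(Y)$ with a small Wasserstein index $\epsilon=W_p(p_{X,Y},p_{\hat X,Y})$ obeys

$$\mathrm{Lip}(f)\ge c_1\epsilon^{-1/2}-c_2 ,$$

where $c_1,c_2>0$ do not depend on $f$. Their conclusion is that convincing deterministic restoration is necessarily unstable.

The step from observers to the Wasserstein distance deserves attention. The critic that exposes a stable $f$ is, in essence, the function $\|x-f(y)\|$, and evaluating it requires a complete description of $f$. A person, a benchmark or a discriminator of limited size need not possess one. This raises our question: **how unstable must a deterministic estimator be in order to convince an observer who inspects $N$ pairs and knows $B$ bits about it?**

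The answer is governed by one number, the observer's *power*

$$P=N\big(B+1+k(N-1)\big), \tag{1}$$

where $k$ is the dimension of the random seed needed for stochastic restoration. Our contributions are as follows.

1. We show that the seed of any Lipschitz stochastic estimator can be replaced by a Lipschitz function of the noisy measurement, without the observer noticing (Theorem 4.1). With $m$ measurements, a factor $\sqrt d$ in the Lipschitz constant suffices against any observer of power well below $m^d/d!$. The result applies to any prior and forward operator for which $Y$ has finite variance.
2. We prove a converse with the same factor $\sqrt d$ whenever $p_Y$ is strongly log-concave (Theorem 4.2). It bounds the sensitivity averaged over inputs, as well as the Lipschitz constant.
3. We determine the tradeoff for Gaussian problems (Theorem 4.3). It is a staircase, with $d=\lceil\log P/\log m\rceil$.

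Section 2 reviews related work and Section 3 sets up the problem. Section 4 states and illustrates the results, and Sections 5 and 6 give a summary and the limitations. The proofs are in the appendices.

## 2 Motivation and Related Works

### 2.1 Instability of Deterministic Estimators

Ohayon et al. (2023) showed that only a posterior sampler combines perfect consistency with perfect perceptual quality. They also observed that deterministic imitations of it are erratic, which the theorem quoted above makes rigorous. Hotegni et al. (2026) study the sensitivity of stochastic restoration models with the seed held fixed. That quantity is the constant $L_y$ below. Bubeck and Sellke (2021) bound the Lipschitz constant of an interpolator in terms of its own size. Here the relevant size is the observer's.

### 2.2 Observers of Limited Capacity

It is well known that limited critics can be deceived. Arora et al. (2017) fool small discriminators with distributions of small support, and Chen et al. (2022) fool them with pseudorandom generators. Theis (2024) advocates critics that inspect batches, and Hamdi et al. (2025) show that deterministic compression codes satisfy such critics when the batches are not too large.

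The works closest to ours derandomize a predictor using its own input. Cotter et al. (2019) hash the input, and Casacuberta et al. (2026) freeze independent randomness on the cells of a partition. These constructions are discontinuous. To our knowledge, the smallest Lipschitz constant at which such a derandomization is possible has not been studied.

### 2.3 Sources of the Techniques

Our upper bound uses the contraction theorem of Caffarelli (2000). Its application to Gaussian convolutions appears in Valdimarsson (2007) and in Chewi and Pooladian (2022). We also use a subadditivity inequality of the type proved by Carlen and Cordero-Erausquin (2009), and we control the choice of a test by mutual information, as do Russo and Zou (2016).

Our lower bounds use the link between low sensitivity and low-degree polynomials (Linial et al., 1993), and the quadratic statistics of nonparametric testing (Ingster and Suslina, 2003). Products of advice and queries, like $NB$, are familiar in cryptography (De et al., 2010). Staircases indexed by polynomial degree also occur in kernel regression (Ghorbani et al., 2021).

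## 3 Problem Formulation

Let $X\in\mathbb R^n$ and $Y\in\mathbb R^m$, with Euclidean norms throughout. Write $\mu(y)=\mathbb E[X\mid Y=y]$ and $\mathrm{MMSE}=\mathbb E\|X-\mu(Y)\|^2$.

### 3.1 Robustness

In addition to $\mathrm{Lip}(f)$, we consider the *mean-square sensitivity*

$$\mathrm{Sen}(f)=\Big(\tfrac1m\,\mathbb E\|Df(Y)\|_F^2\Big)^{1/2}.$$

For Lipschitz $f$, its square is the small-perturbation limit of the robustness loss of Ohayon et al. (2024), divided by the energy of the perturbation.

A stochastic estimator has the form $\tilde X=G(Y,Z)$, with an independent seed $Z\sim\mathcal N(0,I_k)$. We call it $(L_y,L_z)$-Lipschitz if

$$\|G(y,z)-G(y',z')\|\le L_y\|y-y'\|+L_z\|z-z'\|.$$

### 3.2 Perceived Joint Quality

**Definition 3.1.** An $(N,B)$-*observer* is a family $\mathcal O$ of at most $2^B$ measurable tests $\varphi:(\mathbb R^n\times\mathbb R^m)^N\to[0,1]$. The joint perceptual index that it assigns to $\hat X$ is

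$$\Delta_{\mathcal O}(\hat X)=\max_{\varphi\in\mathcal O}\Big|\mathbb E\varphi\big((\hat X_i,Y_i)_{i\le N}\big)-\mathbb E\varphi\big((X_i,Y_i)_{i\le N}\big)\Big|,$$

where each batch consists of independent pairs. We write $\Delta_{\mathcal O}(f)$ when $\hat X=f(Y)$.

The maximum is taken after the estimator is fixed. The test may therefore be selected with full access to $f$, and it may use unlimited computation.

A conditional GAN discriminator with $B$ bits of weights is a $(1,B)$-observer. A fixed pass-or-fail benchmark on $N$ images is an $(N,0)$-observer. Tests that also see the ground-truth images are covered, by averaging over these images given the measurements.

## 4 The Perceivable Tradeoff

Let

$$M_d=\binom{m+d-2}{d}+\binom{m+d-3}{d-1}$$

be the dimension of the space of spherical harmonics of degree $d$ in $m$ variables. We have $M_d\ge(m/d)^d$, and $M_d\sim m^d/d!$ for fixed $d$.

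**Theorem 4.1.** *There are universal constants $c,C>0$ with the following property. Suppose that $Y$ has a finite second moment and a smooth positive density satisfying*

$$-\nabla^2\log p_Y\preceq\sigma^{-2}I. \tag{2}$$

*Let $\tilde X=G(Y,Z)$ be $(L_y,L_z)$-Lipschitz. For every $(N,B)$-observer $\mathcal O$ and every integer $1\le d\le cm$, there is a deterministic estimator $f$ with*

$$\mathrm{Lip}(f)\le L_y+\frac{L_z}{\sigma}\sqrt d\,\Big(1+\sqrt{k/m}\Big)\Big(1+C(d/m)^{1/3}\Big)$$

*and*

$$\Delta_{\mathcal O}(f)\le\Delta_{\mathcal O}(\tilde X)+3\sqrt{P/M_d}.$$

*Proof.* See Appendix A. ∎

Condition (2) holds whenever $Y=Y_0+\sigma\xi$, where $Y_0$ is an arbitrary degraded version of $X$ and $\xi$ is independent standard Gaussian noise. Indeed, in that case

$$-\nabla^2\log p_Y(y)=\sigma^{-2}I-\sigma^{-4}\mathrm{Cov}(Y_0\mid Y=y).$$

To lose at most $\delta$ in the index, it suffices to take $d=\lceil 2\log(9P/\delta^2)/\log m\rceil$, provided this is at most $\min\{\sqrt m,cm\}$. In this range, both the observer's power and the accuracy enter the Lipschitz constant through the square root of a logarithm.

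The estimator has the form

$$f(y)=G\big(y,\,g(T(y))\big).$$

The map $T$ turns the measurement into an exactly Gaussian vector. The map $g$ is a vector of random spherical harmonics of degree $d$, repaired on a small set. Every output of $f$ is a possible output of $G$ for the same input, so $f$ inherits any hard consistency constraint that $G$ satisfies.

Theorem 4.1 is compatible with the Wasserstein tradeoff. The map $(x,y)\mapsto x-f(y)$ is $\sqrt{1+\mathrm{Lip}(f)^2}$-Lipschitz and vanishes on the graph of $f$, which gives

$$W_2^2(p_{X,Y},p_{f(Y),Y})\ge\frac{\mathrm{MMSE}}{1+\mathrm{Lip}(f)^2}.$$

Our estimators therefore have a large Wasserstein index, which the observer is unable to detect.

The factor $\sqrt d$ cannot be avoided. Let $H_d=\binom{m+d-1}{d-1}$ be the dimension of the space of polynomials of degree less than $d$.

**Theorem 4.2.** *Suppose that $p_Y$ is smooth and positive, with $-\nabla^2\log p_Y\succeq\tau^{-2}I$. Suppose that $X-\mu(Y)$ lies in the span of orthonormal vectors $e_1,\dots,e_k$, and that $\mathbb E\langle X-\mu(Y),e_a\rangle^4\le\kappa^4$ for all $a$. Let $0<\delta\le1/8$ and*

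$$B\ge3\lceil H_d/N\rceil+\log_2(2kN).$$

*Then there is an $(N,B)$-observer $\mathcal O$ such that, whenever $f-\mu$ is locally Lipschitz and $\Delta_{\mathcal O}(f)\le\delta$, both $\sqrt m\,\mathrm{Sen}(f-\mu)$ and $\sqrt{\min\{k,m\}}\,\mathrm{Lip}(f-\mu)$ are at least*

$$\frac{\sqrt d}{\tau}\Big(\sqrt{\mathrm{MMSE}}-4\kappa\sqrt k\,\delta^{1/4}\Big).$$

*Proof.* See Appendix B. ∎

One may always take $k=n$. The assumption on $p_Y$ holds, for example, for linear measurements of a strongly log-concave prior in Gaussian noise. The bound concerns $f-\mu$, which is the detail that $f$ adds to the MMSE estimate.

### 4.1 The Gaussian Staircase

Consider the problems

$$Y\sim\mathcal N(0,\sigma^2I_m),\qquad X=AY+sEZ, \tag{3}$$

where $Z\sim\mathcal N(0,I_k)$ is independent of $Y$, $s>0$, and $E$ has orthonormal columns. They include denoising, inpainting and block down-sampling of a white Gaussian image. Here $\mu(y)=Ay$, and we normalize the added detail as $r=(\sigma/s)(f-\mu)$.

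**Theorem 4.3.** *In (3), let $m\to\infty$ with*

$$N=m^{\alpha+o(1)},\qquad B+1=m^{\beta+o(1)},\qquad k=m^{\gamma+o(1)},$$

*where $\alpha+\beta>0$ and $\gamma\in[0,1]$. Suppose that $\omega=\max\{\alpha+\beta,\,2\alpha+\gamma\}$ is not an integer, and put $d=\lceil\omega\rceil$.*

*(a) For every sequence of $(N,B)$-observers, there are deterministic estimators with $\Delta_{\mathcal O}(f)\to0$ and*

$$\mathrm{Sen}(r)\le(1+o(1))\sqrt{dk/m},\qquad \mathrm{Lip}(r)\le(1+o(1))\sqrt d\,\big(1+\sqrt{k/m}\big).$$

*(b) There is a sequence of $(N,B)$-observers for which $\Delta_{\mathcal O}(f)\to0$ implies*

$$\mathrm{Lip}(r)\ge(1-o(1))\sqrt d\,\max\big\{1,\sqrt{k/m}\big\}.$$

*If moreover $\mathrm{Lip}(r)\le m^{o(1)}$, it also implies $\mathrm{Sen}(r)\ge(1-o(1))\sqrt{dk/m}$.*

*Proof.* See Appendix C. ∎

The two bounds on the sensitivity agree. The bounds on the Lipschitz constant agree when $k/m\to0$ or $k/m\to\infty$, and they never differ by more than a factor of two. Between consecutive integer values of $\omega$, a stronger observer forces no additional sensitivity to leading order.

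### 4.2 Toy Example Illustration

Take $m$ independent copies of the toy problem of Ohayon et al. (2024), in which a standard Gaussian is observed in standard Gaussian noise. This is (3) with $k=m$, $A=I/2$ and $s/\sigma=1/2$. The optimal sensitivity of the added detail is therefore $\sqrt d/2$. Away from the jumps:

- Against discriminators with $B=m^\beta$ bits, where $\beta>1$, it equals $\frac12\sqrt{\lceil\beta\rceil}$.
- Against benchmarks with $N=m^\alpha$ images, it equals $\frac12\sqrt{\lceil2\alpha\rceil+1}$.

In particular, forcing a sensitivity above $2$ takes a discriminator with about $m^{16}$ bits.

### 4.3 Quantitative Illustration

The joint FID of Ohayon et al. (2024) uses $N=46{,}500$ pairs of color patches, with $m=3072$ and $n=49{,}152$. Consider an observer who sees this many independent pairs and also holds $B=10^{11}$ bits about the estimator.

Take $k=n$ and $d=7$. Then $P<4.8\cdot10^{15}$ and $M_7>5.1\cdot10^{20}$. Under (2), the explicit constant (4) of Appendix A gives

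$$\mathrm{Lip}(f)\le L_y+19\,L_z/\sigma,\qquad\Delta_{\mathcal O}(f)\le\Delta_{\mathcal O}(\tilde X)+0.01.$$

For comparison, the Poincaré inequality shows that in (3) a factor $\sqrt{k/m}=4$ is needed merely to give the added detail the correct variance.

## 5 Summary

We measured joint perceptual quality by what an observer with finite data and finite memory can detect. In this sense, the cost of determinism grows only like the square root of the logarithm of the observer's power, and in Gaussian problems it follows an explicit staircase. Wherever a stable and convincing stochastic estimator exists for a noisy problem, good perceived quality does not by itself force a deterministic estimator to be highly unstable.

## 6 Limitations

Our estimator is an existence result. It uses $kM_d$ random coefficients, an optimal transport map and a Lipschitz extension. Some largeness is unavoidable, since an observer with enough bits to specify $f$ can test whether $x=f(y)$. Observers who choose the inputs are also outside our model, since they can detect determinism by repeating a query.

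Theorem 4.1 does not assert that a stable stochastic estimator exists for a given problem. Our lower bounds assume a strongly log-concave $p_Y$, which is not a realistic model of natural images. Finally, we do not close the factor-two gap for the Lipschitz constant when $k$ is proportional to $m$, and we do not describe the transitions at integer $\omega$.

## Appendix A. Proof of Theorem 4.1

We use Gaussian concentration, the Sudakov–Fernique and Pinsker inequalities, and Kirszbraun's extension theorem in their standard forms. We also need two further results.

* **Contraction theorem** (Caffarelli, 2000; see Theorem 1 of Chewi and Pooladian, 2022). Let $e^{-V_1}$ and $e^{-V_2}$ be smooth probability densities on $\mathbb R^m$ with finite second moments. If $\nabla^2V_1\preceq aI$ and $\nabla^2V_2\succeq bI\succ0$, then the optimal transport map from the first to the second is $\sqrt{a/b}$-Lipschitz.
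* **Chevet's inequality** (with the constant of Gordon, 1985). Let $\Gamma$ be a $k\times M$ matrix of independent standard Gaussians, and let $\mathcal T\subset\mathbb R^M$ be bounded. Then
$$\mathbb E\sup_{x\in\mathcal T}\|\Gamma x\|\le\sqrt k\,\sup_{x\in\mathcal T}\|x\|+w(\mathcal T),$$
where $w(\mathcal T)=\mathbb E\sup_{x\in\mathcal T}\langle\xi,x\rangle$ for $\xi\sim\mathcal N(0,I_M)$.

**Definition A.1.** Put $M=M_d$. Take an orthonormal basis of the spherical harmonics of degree $d$, with respect to the uniform probability on $S^{m-1}$. Let $\Phi:S^{m-1}\to\mathbb R^M$ be the vector of these functions, divided by $\sqrt M$. Set

$$\Lambda=\frac{d(d+m-2)}{m-1},\qquad\eta=(\Lambda/m)^{1/3},\qquad t=\sqrt{2\ln M},\qquad\rho=\sqrt{m-1}-t,$$

$$K=\frac{\sqrt\Lambda\,\big(\sqrt k+(1+5\eta)\sqrt m+t\big)}{\rho}. \tag{4}$$

The argument below gives $\mathrm{Lip}(f)\le L_y+KL_z/\sigma$ whenever $m\ge3$, $\Lambda\le m$ and $\rho>0$.

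For $d\le m$ we have $1\le\Lambda\le d(1+d/m)$ and $M\le(2em/d)^d$, so $t/\sqrt m=O((d/m)^{1/3})$. Hence the three conditions hold when $1\le d\le cm$ for a small universal $c$. In that range,

$$K\le\sqrt d\,\big(1+\sqrt{k/m}\big)\big(1+C(d/m)^{1/3}\big).$$

**Lemma A.2.** *We have $\|\Phi(u)\|=1$ and $\|\Phi(u)-\Phi(u')\|\le\sqrt\Lambda\,\|u-u'\|$. For orthonormal $u,v$, the curve $c_v(\theta)=\Phi(u\cos\theta+v\sin\theta)$ satisfies $\|c_v'\|=\sqrt\Lambda$ and $\|c_v''\|\le\sqrt3\,\Lambda$.*

*Proof.* By the addition theorem, $\langle\Phi(u),\Phi(u')\rangle=Q(\langle u,u'\rangle)$, where $Q$ is the Gegenbauer polynomial with $Q(1)=1$ and

$$(1-x^2)Q''-(m-1)xQ'+(m-1)\Lambda Q=0.$$

Evaluating this equation and its derivative at $x=1$ gives

$$Q'(1)=\Lambda,\qquad Q''(1)=\tfrac{m-1}{m+1}\Lambda(\Lambda-1).$$

The derivative $Q'$ is a multiple of a Gegenbauer polynomial, so $|Q'|\le Q'(1)$ on $[-1,1]$. Therefore $2-2Q(x)\le\Lambda(2-2x)$, which is the Lipschitz bound.

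Differentiating $\langle c_v(\theta),c_v(\theta')\rangle=Q(\cos(\theta-\theta'))$ gives $\|c_v'\|^2=Q'(1)$ and $\|c_v''\|^2=Q'(1)+3Q''(1)\le3\Lambda^2$. ∎

From now on, $\Gamma$ is a standard Gaussian $k\times M$ matrix, and $g_\Gamma(w)=\Gamma\Phi(w/\|w\|)$.

**Lemma A.3.** *There are closed sets $\Omega_\Gamma\subset\mathbb R^m$ such that $g_\Gamma$ is $K$-Lipschitz on $\Omega_\Gamma$, and $\Pr(W\notin\Omega_\Gamma)\le2/M$ for $W\sim\mathcal N(0,I_m)$ independent of $\Gamma$.*

*Proof.* Fix $u\in S^{m-1}$. The secants $(\Phi(u')-\Phi(u))/\|u'-u\|$, for $u'\ne u$, form the set $\mathcal T_u$ of vectors

$$\psi(\theta,v)=\frac{c_v(\theta)-c_v(0)}{2\sin(\theta/2)},\qquad0<\theta\le\pi,\quad v\perp u,\quad\|v\|=1.$$

Lemma A.2 gives $\|\psi\|\le\sqrt\Lambda$. Since $\sin\theta\le2\sin(\theta/2)$, it also gives

$$\|\psi(\theta,v)-\psi(\theta,v')\|\le\sqrt\Lambda\,\|v-v'\|.$$

Next, write $\psi(\theta,v)=a(\theta)\int_0^1c_v'(x\theta)\,dx$ with $a(\theta)=\theta/(2\sin(\theta/2))$. On $(0,\pi]$ we have $a\le\pi/2$ and $0\le a'\le1/2$. Thus

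$$\|\partial_\theta\psi\|\le\frac\pi2\cdot\frac{\sqrt3\,\Lambda}2+\frac{\sqrt\Lambda}2\le2\Lambda.$$

Combining the two estimates,

$$\|\psi(\theta,v)-\psi(\theta',v')\|^2\le(1+\eta)\Lambda\|v-v'\|^2+4(1+1/\eta)\Lambda^2(\theta-\theta')^2.$$

Apply the Sudakov–Fernique inequality with the comparison process

$$\sqrt{(1+\eta)\Lambda}\,\langle\xi,v\rangle+2\Lambda\sqrt{1+1/\eta}\;\theta\,\xi_0,$$

where $(\xi,\xi_0)$ is standard Gaussian in $\mathbb R^{m+1}$. Using $\Lambda=\eta^3m$ and $\eta\le1$, we obtain

$$w(\mathcal T_u)\le\sqrt{(1+\eta)\Lambda m}\,\big(1+\sqrt{2\pi}\,\eta\big)\le(1+5\eta)\sqrt{\Lambda m}.$$

The function $F_u(\Gamma)=\sup_{x\in\mathcal T_u}\|\Gamma x\|$ is $\sqrt\Lambda$-Lipschitz in the Frobenius norm. Chevet's inequality and Gaussian concentration now give

$$\Pr\big(F_u(\Gamma)>K\rho\big)\le e^{-t^2/2}=1/M.$$

Since $\mathbb E\|W\|\ge\sqrt{m-1}$, we also have $\Pr(\|W\|<\rho)\le1/M$. The probability bound therefore holds for

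$$\Omega_\Gamma=\big\{w:\ \|w\|\ge\rho,\ F_{w/\|w\|}(\Gamma)\le K\rho\big\}.$$

The conditions defining this set are closed in $(\Gamma,w)$.

Finally, let $w,w'\in\Omega_\Gamma$ have directions $u,u'$. Projection onto the ball of radius $\rho$ is a contraction, so

$$\|g_\Gamma(w)-g_\Gamma(w')\|\le K\rho\,\|u-u'\|\le K\|w-w'\|.\qquad∎$$

The next lemma limits how much a small batch can reveal about any event concerning $\Gamma$. It is a known type of inequality, and we include its short proof.

**Lemma A.4.** *Let $\nu_0$ be the law of $\Gamma$, and let $\nu$ have a bounded density with respect to $\nu_0$. Let $\Pi$ be a random orthogonal projection of $\mathbb R^M$ with $\mathbb E\Pi\preceq bI$. Write $\nu^\Pi$ and $\nu_0^\Pi$ for the images of these laws under $\Gamma\mapsto\Gamma\Pi$. Then*

$$\mathbb E\,\mathrm{KL}(\nu^\Pi\|\nu_0^\Pi)\le b\,\mathrm{KL}(\nu\|\nu_0).$$

*Proof.* Let $q_x$ be the density $d\nu/d\nu_0$ after time $x$ of the Ornstein–Uhlenbeck semigroup. By de Bruijn's identity,

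$$\mathrm{KL}(\nu\|\nu_0)=\int_0^\infty\!\!\int\frac{\|\nabla q_x\|_F^2}{q_x}\,d\nu_0\,dx.$$

For fixed $\Pi$, the semigroup commutes with conditioning on $\Gamma\Pi$. The evolved density of $\nu^\Pi$ is thus $\mathbb E_{\nu_0}[q_x\mid\Gamma\Pi]$, and its gradient is $\mathbb E_{\nu_0}[(\nabla q_x)\Pi\mid\Gamma\Pi]$. The same identity and the Cauchy–Schwarz inequality give

$$\mathrm{KL}(\nu^\Pi\|\nu_0^\Pi)\le\int_0^\infty\!\!\int\frac{\|(\nabla q_x)\Pi\|_F^2}{q_x}\,d\nu_0\,dx.$$

Averaging over $\Pi$ completes the proof. ∎

By (2) and the contraction theorem, there is a $(1/\sigma)$-Lipschitz map $T$ with $T(Y)\sim\mathcal N(0,I_m)$. Let $\mathbf Y=(Y_i)_{i\le N}$, $\mathbf Z=(Z_i)_{i\le N}$ and $\Gamma$ be independent. Let $\Xi=(g_\Gamma(T(Y_i)))_{i\le N}$ be the batch of substitute seeds.

**Lemma A.5.** *If $J$ is a measurable function of $\Gamma$ with at most $2^{B+1}$ values, then the total variation distance between the laws of $(J,\mathbf Y,\Xi)$ and $(J,\mathbf Y,\mathbf Z)$ is at most $2.1\sqrt{P/M}$.*

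*Proof.* Let $\Xi'$ be defined like $\Xi$, but from an independent copy of $\Gamma$. The directions $U_i=T(Y_i)/\|T(Y_i)\|$ are independent and uniform on the sphere.

*From $\Xi$ to $\Xi'$.* Let $\Pi$ be the projection onto the span of $\Phi(U_1),\dots,\Phi(U_N)$. The symmetric matrix $\mathbb E\Pi$ commutes with the action of the orthogonal group on the harmonics of degree $d$. This action is irreducible, so $\mathbb E\Pi$ is scalar. Its trace is at most $N$, and hence $\mathbb E\Pi\preceq(N/M)I$.

Given $\mathbf Y$, the batch $\Xi$ is a function of $\Gamma\Pi$. The law of $\Gamma$ given $J=j$ has divergence $-\ln\Pr(J=j)$ from $\nu_0$. Apply data processing and Lemma A.4 for each $j$, and average. The divergence of $(J,\mathbf Y,\Xi)$ from $(J,\mathbf Y,\Xi')$ is then at most $(N/M)(B+1)\ln2$. By Pinsker's inequality, their total variation distance is at most

$$0.6\sqrt{N(B+1)/M}.$$

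*From $\Xi'$ to $\mathbf Z$.* Given $(J,\mathbf Y)$, the $k$ rows of $\Xi'$ are independent with law $\mathcal N(0,I_N+\Theta)$. Here $\Theta_{ii}=0$, and $\Theta_{ij}=\langle\Phi(U_i),\Phi(U_j)\rangle$ for $i\ne j$. Since $\mathbb E[\Phi(U)\Phi(U)^\top]=I/M$,

$$\mathbb E\|\Theta\|_F^2=N(N-1)/M.$$

If $\|\Theta\|_F\le1/2$, the conditional divergence of $\Xi'$ from $\mathbf Z$ is

$$\tfrac k2\big(\mathrm{tr}\,\Theta-\ln\det(I+\Theta)\big)\le\tfrac k2\|\Theta\|_F^2.$$

The conditional total variation distance is then at most $2\sqrt k\,\|\Theta\|_F$, and this bound is trivial if $\|\Theta\|_F>1/2$. Its mean is at most $2\sqrt{kN(N-1)/M}$.

Adding the two distances and applying the Cauchy–Schwarz inequality proves the lemma, by (1). ∎

**Proof of Theorem 4.1.** We may assume $P\le M/9$, since otherwise $f(y)=G(y,0)$ works. Enlarge $\mathcal O$ by adding the tests $1-\varphi$, so that it has at most $2^{B+1}$ members. For each member, put

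$$a_\varphi(\Gamma)=\mathbb E\big[\varphi\big((G(Y_i,\Xi_i),Y_i)_{i\le N}\big)\mid\Gamma\big]-\mathbb E\varphi\big((G(Y_i,Z_i),Y_i)_{i\le N}\big).$$

Let $J(\Gamma)$ be the first test attaining the maximum of $a_\varphi(\Gamma)$. Then $\mathbb E\max_\varphi a_\varphi$ is the difference between the expectations of a single $[0,1]$-valued function under the two laws in Lemma A.5. Define

$$\mathcal A(\Gamma)=\max_\varphi a_\varphi(\Gamma)+N\Pr(W\notin\Omega_\Gamma\mid\Gamma).$$

This quantity is nonnegative, and Lemmas A.3 and A.5 give

$$\mathbb E\mathcal A\le2.1\sqrt{P/M}+2N/M\le3\sqrt{P/M}. \tag{5}$$

Fix $\Gamma$ with $\mathcal A(\Gamma)\le3\sqrt{P/M}$. By Kirszbraun's theorem, the restriction of $g_\Gamma$ to $\Omega_\Gamma$ extends to a $K$-Lipschitz map $g:\mathbb R^m\to\mathbb R^k$. Set $f(y)=G(y,g(T(y)))$, so that $\mathrm{Lip}(f)\le L_y+KL_z/\sigma$.

Replacing $g_\Gamma$ by $g$ alters a batch with probability at most $N\Pr(W\notin\Omega_\Gamma\mid\Gamma)$. Therefore $\Delta_{\mathcal O}(f)\le\Delta_{\mathcal O}(\tilde X)+\mathcal A(\Gamma)$. ∎

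## Appendix B. Proof of Theorem 4.2

Let $W\sim\mathcal N(0,I_m)$, and let $\Pi_d$ be the orthogonal projection in Gaussian $L^2$ onto the polynomials of degree less than $d$. Expanding in Hermite polynomials gives

$$\mathbb E\|\nabla h(W)\|^2\ge d\,\|h-\Pi_dh\|_2^2. \tag{6}$$

Write $[x]_\ell$ for $x$ clipped to $[-\ell,\ell]$. We have

$$|x-[x]_\ell|\le x^2/(4\ell). \tag{7}$$

**Lemma B.1.** *Let $0<\epsilon\le1$ and $L=2\ell/\epsilon$. Let $\Sigma_0,\Sigma_1$ be random variables with variances at most $\ell^2$, such that $\mathbb E\Sigma_0=0$ and $\mathbb E\Sigma_1\ge\epsilon\ell$. Then*

$$\frac{\mathbb E[\Sigma_1]_L-\mathbb E[\Sigma_0]_L}{2L}>\frac{\epsilon^2}8 .$$

*Proof.* Clipping is monotone, so we may shift $\Sigma_1$ down until its mean is $\epsilon\ell$. Then $\mathbb E\Sigma_1^2\le2\ell^2$. By (7), the numerator is at least $\epsilon\ell-3\ell^2/(4L)=5\epsilon\ell/8$. The ratio is thus at least $5\epsilon^2/32$. ∎

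**Proof of Theorem 4.2.** By the contraction theorem, the optimal transport map $S$ from $\mathcal N(0,I_m)$ to $p_Y$ is $\tau$-Lipschitz. By Brenier's theorem, it has an almost-everywhere inverse $T$. Put

$$W=T(Y),\qquad\epsilon=\sqrt{8\delta},\qquad\ell=\frac{\kappa}{2\sqrt\epsilon},\qquad L=\frac{2\ell}{\epsilon}.$$

For $a=1,\dots,k$, define

$$R_a=\langle X-\mu(Y),e_a\rangle,\qquad u_a(x,y)=[\langle x-\mu(y),e_a\rangle]_\ell,\qquad z_a(w)=\mathbb E[u_a(X,Y)\mid W=w].$$

Since $\mathbb E[R_a\mid W]=0$, inequality (7) gives

$$\|z_a\|_2\le\|R_a-u_a(X,Y)\|_2\le\kappa\sqrt\epsilon/2. \tag{8}$$

*The observer.* Split the range of $\Pi_d$ into at most $N$ orthogonal blocks, each of dimension at most $b=\lceil H_d/N\rceil$. In the unit sphere of each block, choose a $\frac12$-net with at most $5^b$ points.

For each $a$, the observer contains the test $u_a(x_1,y_1)^2/\ell^2$. For each $a$ and each net point $q$, it also contains the test

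$$\frac12+\frac{[\Sigma_{a,q}]_L}{2L},\qquad\Sigma_{a,q}=\frac1{\sqrt N}\sum_{i=1}^N\Big(u_a(x_i,y_i)\,q(T(y_i))-\langle z_a,q\rangle\Big).$$

There are at most $k(1+N5^b)\le2^B$ tests.

*Consequences of passing the tests.* Suppose that $\Delta_{\mathcal O}(f)\le\delta$, and put $h_a(w)=u_a(f(S(w)),S(w))$. The first test and (8) give

$$\|h_a\|_2\ge\|R_a\|_2-\kappa\sqrt\epsilon/2-\ell\sqrt\delta\ge\|R_a\|_2-0.7\,\kappa\sqrt\epsilon. \tag{9}$$

The statistic $\Sigma_{a,q}$ has variance at most $\ell^2$ under both laws. Its mean is $0$ for real pairs and $\sqrt N\langle h_a-z_a,q\rangle$ for restored pairs. Since $\delta=\epsilon^2/8$, Lemma B.1 forces

$$\langle h_a-z_a,q\rangle<\epsilon\ell/\sqrt N$$

for every net point $q$. The projection of $h_a-z_a$ onto each block therefore has norm at most $2\epsilon\ell/\sqrt N$. Summing squares over the blocks and using (8),

$$\|\Pi_dh_a\|_2\le2\epsilon\ell+\|z_a\|_2\le1.5\,\kappa\sqrt\epsilon.$$

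Together with (9), and since $2.2\cdot8^{1/4}<4$, this yields

$$\|h_a-\Pi_dh_a\|_2\ge\|R_a\|_2-4\kappa\delta^{1/4}.$$

*The derivative bound.* Almost surely, $\|\nabla h_a(W)\|\le\tau\|\nabla\langle f-\mu,e_a\rangle(Y)\|$. Also, $\sum_a\|R_a\|_2^2=\mathrm{MMSE}$. By (6) and the triangle inequality in $\mathbb R^k$,

$$\Big(\sum_{a=1}^k\mathbb E\|\nabla\langle f-\mu,e_a\rangle(Y)\|^2\Big)^{1/2}\ge\frac{\sqrt d}\tau\Big(\sqrt{\mathrm{MMSE}}-4\kappa\sqrt k\,\delta^{1/4}\Big).$$

The sum on the left is at most $m\,\mathrm{Sen}(f-\mu)^2$. It is also the expected squared Frobenius norm of a $k\times m$ matrix with operator norm at most $\mathrm{Lip}(f-\mu)$. Hence it is at most $\min\{k,m\}\,\mathrm{Lip}(f-\mu)^2$. ∎

## Appendix C. Proof of Theorem 4.3

After rescaling, we may assume $\sigma=s=1$.

### C.1 Part (a)

Apply Appendix A with $T$ the identity and with the exact posterior sampler $G(y,z)=Ay+Ez$. Then $r=Eg$. Since $d$ is fixed,

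$$K=(1+o(1))\sqrt d\,\big(1+\sqrt{k/m}\big).$$

Since $P\le m^{\omega+o(1)}$ and $\omega<d$, the quantity $\delta=3\sqrt{P/M}$ tends to zero.

It remains to choose $\Gamma$ so that the sensitivity is controlled as well. We have $Dg=Dg_\Gamma$ almost everywhere on $\Omega_\Gamma$, and $\|Dg\|_F^2\le\min\{k,m\}K^2=O(k)$ elsewhere. Thus $\mathbb E\|Dg(W)\|_F^2$ is at most

$$\mathcal E(\Gamma)=\rho^{-2}\,\mathbb E_U\|\Gamma\,D\Phi(U)\|_F^2+\min\{k,m\}K^2\Pr(W\notin\Omega_\Gamma\mid\Gamma),$$

where $U$ is uniform on the sphere and $D\Phi$ is the tangential derivative. By Lemmas A.2 and A.3,

$$\mathbb E\mathcal E\le k(m-1)\Lambda/\rho^2+O(k/M)=(1+o(1))\,dk.$$

By (5), the nonnegative variable $\mathcal E/(dk)+\mathcal A/\sqrt\delta$ has mean at most $1+o(1)$. Choose $\Gamma$ at which it does not exceed its mean. Then $\mathrm{Sen}(r)^2\le(1+o(1))dk/m$, and $\Delta_{\mathcal O}(f)\le\mathcal A(\Gamma)=O(\sqrt\delta)\to0$. ∎

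### C.2 Part (b)

**Case 1: $\beta>0$ and $\alpha+\beta>d-1$.** Take the union of the observers of Theorem 4.2 for $\delta=2^{-3},2^{-4},\dots,2^{-m}$. This costs at most $\log_2m$ additional bits. Since $H_d=O(m^{d-1})$, the union is an $(N,B)$-observer for large $m$.

Apply the theorem with the smallest listed $\delta$ that is at least $\Delta_{\mathcal O}(f)$. This $\delta$ tends to zero. With $\tau=1$, $\kappa=3^{1/4}$ and $\mathrm{MMSE}=k$, both claims follow.

**Case 2: otherwise.** Now $\omega=2\alpha+\gamma>d-1$. Moreover, $\alpha>0$. Indeed, if $\alpha=0$ then $\beta>0$, and either $d=1$, or $\omega>1\ge\gamma$ and hence $\omega=\beta$. Both possibilities belong to Case 1.

We can therefore fix $\zeta>0$ so small that $\lambda=m^\zeta$ satisfies

$$\lambda^6=o(N),\qquad\lambda^8H_d=o(kN^2). \tag{10}$$

We may assume $\mathrm{Lip}(r)\le\lambda$. For the sensitivity claim this follows from the hypothesis. For the Lipschitz claim, the asserted bound is $m^{o(1)}$ because $\gamma\le1$, so it is immediate when $\mathrm{Lip}(r)>\lambda$.

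*The test.* Let $\chi(y,y')$ be the integral kernel of $\Pi_d$. For independent standard Gaussian arguments, $\|\chi\|_2^2=H_d$. Gaussian hypercontractivity then gives $\|\chi\|_4^2=O(H_d)$, since $\chi$ has bounded degree.

Let $\bar z_i$ be the vector $E^\top(x_i-Ay_i)$, with each coordinate clipped to $[-\lambda,\lambda]$. Define

$$V_1=\frac1N\sum_i\|\bar z_i\|^2,\qquad V_2=\langle\bar z_1,\bar z_2\rangle,\qquad V_3=\binom N2^{-1}\sum_{i<j}\langle\bar z_i,\bar z_j\rangle\,\chi(y_i,y_j).$$

The observer consists of one test, the indicator of the event

$$V_1\ge(1-1/\lambda)k,\qquad V_2\le\lambda^3\sqrt k,\qquad V_3\le k/\lambda. \tag{11}$$

Under either law, $\mathrm{Var}(V_1)\le\lambda^4k^2/N=o(k^2/\lambda^2)$.

*Real pairs.* The coordinates of the $\bar z_i$ are independent, centered, and independent of the measurements. We have $\mathbb EV_1\ge(1-3/\lambda^2)k$. The statistics $V_2$ and $V_3$ are centered, with variances at most $k$ and $kH_d/\binom N2$ respectively. By (10) and Chebyshev's inequality, (11) holds with probability tending to one.

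If $\Delta_{\mathcal O}(f)\to0$, the same must be true for restored pairs.

*Restored pairs.* Here $\bar z_i=h(Y_i)$, where $h$ is the coordinatewise clipping of $E^\top r$. This map is $\lambda$-Lipschitz, and $\|h\|\le\lambda\sqrt k$. The condition on $V_1$ forces, for large $m$,

$$\|h\|_2^2\ge(1-2/\lambda)k. \tag{12}$$

The function $\Psi(y,y')=\langle h(y),h(y')\rangle$ is $O(\lambda^2\sqrt k)$-Lipschitz, and its mean is $\|\mathbb Eh(Y)\|^2\ge0$. Gaussian concentration gives $\|\Psi-\mathbb E\Psi\|_4=O(\lambda^2\sqrt k)$. The condition on $V_2$ therefore forces $\mathbb E\Psi\le2\lambda^3\sqrt k$ for large $m$, and so

$$\|\Psi\|_4=O(\lambda^3\sqrt k).$$

Finally, $V_3$ is a U-statistic with mean $\|\Pi_dh\|_2^2$. Hoeffding's variance formula gives

$$\mathrm{Var}(V_3)\le\frac4N\,\mathbb E\langle h(Y),\Pi_dh(Y)\rangle^2+\binom N2^{-1}\|\Psi\|_4^2\,\|\chi\|_4^2=O\Big(\frac{\lambda^4k^2}N+\frac{\lambda^6kH_d}{N^2}\Big).$$

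By (10), this is $o(k^2/\lambda^2)$. The condition on $V_3$ thus forces $\|\Pi_dh\|_2^2\le2k/\lambda$ for large $m$. Combining this with (12), and applying (6) to each coordinate,

$$\mathbb E\|D(E^\top r)(Y)\|_F^2\ge\mathbb E\|Dh(Y)\|_F^2\ge(1-4/\lambda)\,dk.$$

The left side is at most $m\,\mathrm{Sen}(r)^2$, and also at most $\min\{k,m\}\,\mathrm{Lip}(r)^2$. Both claims follow. ∎
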